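# Distributed Sparse Estimation without Bounded Likelihood Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove a lower bound for sparse product models under blackboard protocols with $k$ bits per node. It needs neither a bounded likelihood ratio nor absolute continuity, and it retains the entropy factor of Fano's method. We use it to determine, up to constants, the minimax squared $\ell_2$ risk of an $s$-sparse mean in $[-1,1]^d$ under noise with density proportional to $(1-z^2)^{\alpha-1}$ on $(-1,1)$. The result holds for $\alpha\neq2$, $2^k\le 2s$ and $n\ge C_\alpha k^2s\log(ed/s)$ nodes. For $\alpha>2$ the Fisher information is finite, yet the risk grows linearly in $d$ only up to $d=s^{2/\alpha}n^{1-2/\alpha}$, and like a power of a logarithm afterwards. For $\alpha<2$, which includes uniform noise, there is no linear phase.

## 1. Introduction

In the model of Han, Özgür and Weissman [HÖW18], each of $n$ nodes holds an independent sample from $P_\theta$, $\theta\in\mathbb R^d$, and may write $k$ bits on a public blackboard. Their lower bounds were first derived from Fano's inequality. The errata [HÖW-E] observes that this derivation fails under interaction, since the quantizer that a node effectively applies depends on $\theta$ through the other nodes' messages. It applies Assouad's lemma instead, on a hypercube $(P_u)$ satisfying

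$$dP_{u^{\oplus j}}/dP_u\ge 1/2 .\tag{1}$$

This repair has two costs. Condition (1) excludes models whose support moves with the parameter. Assouad's lemma also gives up the entropy factor $\log(d/s)$ of an $s$-sparse problem. For sparse Bernoulli means the second loss is unavoidable, as interaction removes this factor from the communication term of the rate [ACST22].

We show that the two issues are linked. Our contributions are as follows.

1. We replace (1) by a tail condition and prove a blackboard lower bound for sparse product models. The bound has an Assouad-type regime and a Fano-type regime. The weakest form of the condition is a bound on the Hellinger distance.
2. We show that both regimes, and the transition between them, are tight for a family of bounded noise distributions. In particular, the linear dependence on $d$ known for sparse Gaussian and Bernoulli means [Sha14, BGM+16, ACST20] does not follow from finite Fisher information.

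The closest general lower bound is that of [ACST20]. It dispenses with (1), but requires neighboring distributions to be absolutely continuous, and it is of Assouad type. The approach of [BHÖ19] relates the dependence on $k$ to the tail of the score, and applies to regular models. The dense uniform location model was studied in [DJWZ14] under a budget on the expected total communication. Group testing has been used to estimate sparse discrete distributions [CKÖ21], and protocols with sublinear communication are known for sufficiently strong sparse Gaussian signals [AKN21]. We are not aware of earlier matching bounds for the sparse location models considered here.

*Notations.* Logarithms are natural unless a base is shown, and $[n]=\{1,\dots,n\}$. We write $\wedge,\vee$ for minimum and maximum, and identify distributions with their densities. Constants $c,C$, and those hidden in $\lesssim,\asymp$, depend only on the exponents $\alpha,\beta$ below.

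## 2. Main Results

### 2.1. Assumptions

In a blackboard protocol the bits written so far determine who writes next, and each node writes $k$ bits in total. Public and private randomness are allowed. A protocol is *sequential* if the nodes speak once each, in order.

Let $p,q$ be distributions on a common space. Divide $[d]$ into $s$ blocks of length $L$, and choose an *active* coordinate $U_b$ uniformly and independently in each block $b$. Under $P_U$ the coordinates of a sample are independent, with law $q$ on $A=\{U_1,\dots,U_s\}$ and law $p$ elsewhere.

For a fixed $\beta\ge2$ and a random variable $\chi$, define

$$\|\chi\|_*=(\mathbb E\chi^2)^{1/2}\quad\text{if }\beta=2,\qquad \|\chi\|_*=\sup_{t>0}\,t\,\mathbb P(|\chi|>t)^{1/\beta}\quad\text{if }\beta>2 .$$

**Assumption 1.** *Under $\nu=(p+q)/2$, the function $r=(q-p)/(q+p)$ satisfies $\|r\|_*\le\varepsilon^{1/\beta}$, where $\varepsilon>0$.*

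The likelihood ratio may therefore be zero or infinite on a set of mass of order $\varepsilon$.

### 2.2. Main Theorems

**Theorem 1 (General lower bound).** *Let Assumption 1 hold. Suppose a blackboard protocol with $n$ nodes and $k$ bits per node outputs $\widehat U$ with $\frac1s\sum_b\mathbb P(\widehat U_b=U_b)\ge\frac12$. Then*

$$L\le C\left(1+\frac{n(2^k\varepsilon)^{2/\beta}}{s}\right)\exp\left(\frac{Cn2^k\varepsilon}{s}\right),\tag{2}$$

*where $C$ depends only on $\beta$.*

The first factor in (2) corresponds to examining candidates one by one, and the second to binary search. There is no condition on $n,k,s$ or $L$. Since $\int r^2d\nu$ is comparable to the squared Hellinger distance $H^2(p,q)$, the case $\beta=2$ gives the following.

**Corollary 2.** *There are absolute constants $c,L_0>0$ such that, for all $p,q$ and $L\ge L_0$, a protocol as in Theorem 1 satisfies $n2^kH^2(p,q)\ge cs\log L$.*

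### 2.3. Applications

Fix $\alpha>0$. Let $P_\theta$ be the law of $\theta+Z$, where $Z_1,\dots,Z_d$ are independent with density

$$p_\alpha(z)\propto(1-z^2)^{\alpha-1}\mathbb 1(|z|<1).$$

Let $\mathfrak M$ be the minimax value of $\mathbb E_\theta\|\widehat\theta-\theta\|_2^2$ over $\{\theta\in[-1,1]^d:\|\theta\|_0\le s\}$, among all blackboard protocols and estimators.

**Theorem 3 (Sparse location model with bounded noise).** *Let $\alpha\ne2$, $\beta=\alpha\vee2$ and $d_*=s^{2/\beta}n^{1-2/\beta}$. There is a constant $C_\alpha$ such that, if $1\le s\le d$, $2\le2^k\le2s$ and $n\ge C_\alpha k^2s\log(ed/s)$, then*

$$\mathfrak M\asymp s\left[\frac{s}{n2^k}\log\left(1+\Big(\frac d{d_*}\Big)^{\beta/2}\right)\right]^{2/\alpha}.\tag{3}$$

*The upper bound is attained by a sequential protocol.*

For uniform noise ($\alpha=1$), this reads $\mathfrak M\asymp s^3\log^2(ed/s)/(n^24^k)$. For $\alpha>2$ the noise is log-concave with finite Fisher information, and

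$$\mathfrak M\asymp\begin{cases}\dfrac{sd}{n\,2^{2k/\alpha}}, & d\le d_*,\\[3mm] s\left(\dfrac{s\log(ed/d_*)}{n2^k}\right)^{2/\alpha}, & d\ge d_*.\end{cases}$$

The first line has the familiar linear dependence on $d$. The theorem shows that this dependence holds up to $d_*$ and no further. For example, with $s=k=1$ and $d=n$, the risk is of order $((\log n)/n)^{2/\alpha}$, although $sd/(nk)=1$.

Section 3 develops the representations used in the lower bound. Section 4 proves Theorem 1 and the lower bound in Theorem 3. Section 5 constructs the protocol.

## 3. Representations of the Protocol and of the Model

Throughout Sections 3 and 4 we write

$$\gamma=\varepsilon^{1/\beta},\qquad m=\lceil\beta/2\rceil,\qquad I_1=\frac{n2^k\varepsilon}s,\qquad I_2=\frac{n(2^k\varepsilon)^{2/\beta}}s .$$

### 3.1. The transcript

The success probability in Theorem 1 is an average over a prior, so we may fix the public randomness. Let $Y\in\{0,1\}^{nk}$ be the transcript, with law $Q_U$ given $U$.

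Consider the node that writes $Y_t$. Let $W_t(x)\in[0,1]$ be the product of the probabilities with which it writes its own bits among $Y_1,\dots,Y_t$ when it holds $x$. Let $W_t^-$ be the same product without the last factor. The two functions $W_t$ corresponding to $Y_t=0,1$ add up to $W_t^-$. The product representation [HÖW18, Lemma 9], applied to prefixes, gives

$$Q_U(Y_t\mid Y_{<t})=\frac{f_t}{f_t^-},\qquad f_t=\int W_t\,dP_U,\quad f_t^-=\int W_t^-\,dP_U .\tag{4}$$

Hence $\mathbb E[1/f_t\mid U,Y_{<t}]\le2/f_t^-$. By induction, $1/f_t$ evaluated at the $\ell$-th bit of any given node has expectation at most $2^\ell$. Summing over nodes and over $\ell\le k$, and using Jensen's inequality for the second bound, we obtain

$$\mathbb E\sum_t\frac\varepsilon{f_t}\lesssim sI_1,\qquad \mathbb E\sum_t\Big(\frac\varepsilon{f_t}\Big)^{2/\beta}\lesssim sI_2 .\tag{5}$$

### 3.2. A geometric inequality

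The next lemma is a polynomial-tail version of [HÖW18, Lemmas 13 and 14].

**Lemma 4.** *Let $\chi_j$ be independent and centered with $\|\chi_j\|_*\le1$. If $W\in[0,1]$ has mean $F$, then $\sum_j(\mathbb EW\chi_j)^2\lesssim F^{2-2/\beta}$.*

*Proof.* For $\beta=2$ this follows from Bessel's inequality. For $\beta>2$, assume $F>0$ and put $t=F^{-1/\beta}\ge1$. Write $\chi_j=\chi_j'+\chi_j''$, where the summands are the centered versions of $\chi_j\mathbb 1(|\chi_j|\le t)$ and $\chi_j\mathbb 1(|\chi_j|>t)$.

We have $\mathbb E(\chi_j'')^2\lesssim t^{2-\beta}$, so Bessel's inequality gives $\sum_j(\mathbb EW\chi_j'')^2\lesssim t^{2-\beta}F=t^2F^2$.

We also have $\mathbb E(\chi_j')^2\lesssim1$ and $\mathbb E|\chi_j'|^{2\beta}\lesssim t^\beta$. For a unit vector $v$, Rosenthal's inequality [Ros70] gives $\mathbb E|\sum_jv_j\chi_j'|^{2\beta}\lesssim t^\beta=t^{2\beta}F$. By Hölder's inequality, $\mathbb E[W\sum_jv_j\chi_j']\lesssim tF$. Taking the supremum over $v$ completes the proof. ∎

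### 3.3. A random surrogate for $P_U$

We write $P_U$ as an average of product measures, each of which depends on about half of the active coordinates. The idea of random sparsification is that of Maurey's empirical method [Pis81].

Assume in this subsection that $\varepsilon\le\varepsilon_0$, a small constant. Let $G=\{|r|\le1/5\}$, so that $\nu(G^c)\lesssim\varepsilon$ and $p(G),q(G)\ge0.9$. For $\pi\in\{p,q\}$ put

$$\pi_G=\pi(\cdot\mid G),\qquad\mu=p_G,\qquad\pi^\sharp=2\pi-\mu .$$

On $G$ we have $q/p\in[2/3,3/2]$. Thus $\mu\le\frac53\pi$, and $\pi^\sharp$ is a probability density with $\pi/3\le\pi^\sharp\le2\pi$.

On $G$, the densities $\pi,\pi_G,\pi^\sharp$ are comparable to $\nu$ and differ from it by $O(|r|+\varepsilon)\nu$. Off $G$ we have $|r|>1/5$. Hence each of the ratios

$$\frac{\pi-\mu}{\pi},\qquad\frac{\pi^\sharp-\mu}{\pi^\sharp},\qquad\frac{q_G-\mu}{q},\qquad\phi=\frac{q_G-\mu}{\mu}\tag{6}$$

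is $O(|r|+\varepsilon)$. Under the law in its denominator, each is centered and has $\|\cdot\|_*\lesssim\gamma$. The ratio $(\pi-\pi_G)/\pi^\sharp$ is centered under $\pi^\sharp$, is $O(\varepsilon)$ on $G$, and equals $1/2$ off $G$. Therefore

$$\mathrm{Var}_{\pi^\sharp}\big((\pi-\pi_G)/\pi^\sharp\big)\lesssim\varepsilon .\tag{7}$$

Fix $U$, and let $\pi_j\in\{p,q\}$ be the $j$-th factor of $P_U$. For $\xi$ uniform on $\{0,1\}^d$, let $\widetilde P_\xi$ be the product measure whose $j$-th factor is $\mu$ if $\xi_j=0$ and $\pi_j^\sharp$ if $\xi_j=1$. Then $\mathbb E_\xi\widetilde P_\xi=P_U$. Moreover, $\widetilde P_\xi$ depends on $U$ only through the active coordinates with $\xi_j=1$.

For a function $W$ of one sample, with values in $[0,1]$, define

$$f=\int W\,dP_U,\qquad F(\xi)=\int W\,d\widetilde P_\xi,\qquad R=\frac{F+\varepsilon}{f+\varepsilon},\qquad h=\frac{\varepsilon}{f+\varepsilon},$$

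$$a_j(\xi)=\int W(x)\phi(x_j)\,d\widetilde P_{\xi^{j\to0}}(x).$$

Here $\xi^{j\to0}$ is $\xi$ with its $j$-th bit set to zero, so $a_j$ does not depend on $\xi_j$. For $T\subset A$, let $F_T$ and $R_T$ be the averages of $F$ and $R$ over $(\xi_j)_{j\in T}$. Superscripts $\le m$ and $>m$ denote the parts of the Fourier–Walsh expansion in $\xi$ of degree at most $m$ and above $m$.

**Lemma 5.** *With expectations taken over $\xi$:*

1. $\mathbb ER^{-1}\lesssim1$ *and* $\mathbb E[R^2\mathbb 1(R>2)]\lesssim h$.
2. $\sum_{j:\xi_j=0}a_j^2\lesssim\gamma^2(F+\varepsilon)^{2-2/\beta}\le(F+\varepsilon)^2$, *and* $\mathbb Ea_j^2\lesssim(f+\varepsilon)^2$ *for each $j$.*
3. $\mathbb E[-\log R_T]\lesssim h+\sum_{j\in A\setminus T}\mathbb Ea_j^2/(f+\varepsilon)^2$ *for every $T\subset A$.*
4. $\sum_{j\in A}\mathbb E(a_j^{>m})^2\lesssim\varepsilon f$.

*Proof.* **Part 1.** Write $\partial_jF=F(\xi^{j\to1})-F(\xi^{j\to0})$. Apply Lemma 4 under $\widetilde P_\xi$ to the second ratio in (6). This gives

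$$\sum_{j:\xi_j=1}(\partial_jF)^2\lesssim\gamma^2F^{2-2/\beta}.$$

Let $V=(1+F/\varepsilon)^{1/\beta}$. Since $|x^a-y^a|\le x^{a-1}|x-y|$ for $x,y>0$ and $0<a\le1$, we get $\sum_{j:\xi_j=1}(\partial_jV)^2\lesssim1$. In particular $|\partial_jV|\lesssim1$ on every edge of the cube.

The logarithmic Sobolev inequality on the cube [BLM13, Chapter 5] states that

$$\mathrm{Ent}(g^2)\le\tfrac12\sum_j\mathbb E(\partial_jg)^2=\mathbb E\sum_{j:\xi_j=1}(\partial_jg)^2.$$

With $g=e^{uV/2}$ and $|u|\le1$, it yields $\mathrm{Ent}(e^{uV})\lesssim u^2\mathbb Ee^{uV}$. Herbst's argument then gives $\mathbb Ee^{|V-\mathbb EV|}\lesssim1$.

The number $V_0=h^{-1/\beta}\ge1$ equals $(\mathbb EV^\beta)^{1/\beta}$, so $|V_0-\mathbb EV|\lesssim1$. As $R=(V/V_0)^\beta$, we conclude that

$$\mathbb ER^4\lesssim1,\qquad\mathbb P\big(R\notin[\tfrac12,2]\big)\lesssim e^{-cV_0}\lesssim h^2 .\tag{8}$$

Part 1 follows from $R\ge h$ and the Cauchy–Schwarz inequality.

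**Part 2.** The first claim is Lemma 4 under $\widetilde P_\xi$, applied to $\phi$. The second follows from $\mathbb Ea_j^2=2\mathbb E[a_j^2\mathbb 1(\xi_j=0)]$ and (8).

**Part 3.** Integrating the coordinates in $T$ out of $W$ against $q$ turns $R$ into $R_T$ and leaves $f$ unchanged. So (8) also holds for $R_T$. We have $\mathbb ER_T=1$, $R_T\ge h$, and $x-1-\log x\lesssim(x-1)^2$ for $x\ge1/2$. Together with the Poincaré and Jensen inequalities, these give

$$\mathbb E[-\log R_T]\lesssim h+\mathrm{Var}(R_T)\lesssim h+\sum_{j\notin T}\frac{\mathbb E(\partial_jF)^2}{(f+\varepsilon)^2}.$$

The identity $\pi_j^\sharp-\mu=2(\pi_j-(\pi_j)_G)+2\phi\mu\,\mathbb 1(j\in A)$ splits $\partial_jF$ as $b_j+2a_j\mathbb 1(j\in A)$, where $b_j$ does not depend on $\xi_j$. By (7) and Bessel's inequality under $\widetilde P_\xi$, we have $\sum_{j:\xi_j=1}b_j^2\lesssim\varepsilon F$. Thus $\sum_j\mathbb Eb_j^2\lesssim\varepsilon f$, which proves Part 3.

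**Part 4.** Put $\chi_i=(\pi_i-\mu)/\pi_i$ and $\chi^*=(q_G-\mu)/q$. The $i$-th factor of $\widetilde P_\xi$ is $(1+(2\xi_i-1)\chi_i)\pi_i$. For $j\in A$ and $S\not\ni j$, the Walsh coefficient of $a_j$ at $S$ is therefore

$$\mathbb E_{X\sim P_U}\Big[W(X)\,\chi^*(X_j)\prod_{i\in S}\chi_i(X_i)\Big].$$

Let $W^{=J}$ be the component of $W$ indexed by $J=S\cup\{j\}$ in the Hoeffding decomposition under $P_U$. By (6), the squared coefficient is at most $(C\gamma)^{2|J|}\|W^{=J}\|_2^2$. Each $J$ arises from at most $|J|$ pairs $(j,S)$, and $\sum_J\|W^{=J}\|_2^2\le f$. The sum in Part 4 is thus at most $f\max_{\ell>m}\ell(C\gamma)^{2\ell}$. For small $\varepsilon_0$ this is $O(\gamma^{2m}f)=O(\varepsilon f)$. ∎

## 4. Lower Bounds via Compression

We encode the pair $(U,Y)$ by describing part of $U$ and then predicting $Y$ with a surrogate. By Lemma 5(3), the prediction is poor only if the protocol concentrates on active coordinates. A second, independent surrogate detects this concentration and places such coordinates on short lists, where they are cheap to describe. The encoding cannot beat the entropy of $(U,Y)$, and this gives (2).

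### 4.1. Proof of Theorem 1

If $\varepsilon>\varepsilon_0$, then Fano's inequality and $\sum_bI(U_b;Y)\le nk\log2$ give $\log L\lesssim1+nk/s\lesssim1+I_1$. We may therefore assume $\varepsilon\le\varepsilon_0$.

Let $\xi,\xi'$ be independent and uniform on $\{0,1\}^d$, and independent of $(U,Y)$. A subscript $t$ on a quantity from Section 3.3 means that $W=W_t$. Lemma 5 applies conditionally on $(U,Y)$.

**Step 1: the lists.** A coordinate $j\in[d]$ with $\xi'_j=0$ is *listed* at the first time $t$ for which

$$\sum_{t'\le t}\frac{a_{t',j}(\xi')^2}{(F_{t'}(\xi')+\varepsilon)^2}\ge1 .$$

In each block, order the listed coordinates by listing time, breaking ties by index. The lists up to time $t$ are determined by $Y_{\le t}$, $\xi'$ and $\widetilde P_{\xi'}$. By Lemma 5(1,2) and (5),

$$\mathbb E\,\#\{\text{listed coordinates}\}\lesssim\mathbb E\sum_th_t^{2/\beta}R_t(\xi')^{-2/\beta}\lesssim sI_2 .\tag{9}$$

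**Step 2: heavily examined active coordinates tend to be listed.** For $j\in A$ define

$$B_{t,j}=\frac{a_{t,j}}{f_t+\varepsilon},\qquad e_{t,j}=\mathbb E_\xi B_{t,j}^2,\qquad \eta_j=\sum_t\mathbb E_\xi\Big[(B_{t,j}^{>m})^2+B_{t,j}^2\mathbb 1(\xi_j=0,\,R_t>2)\Big].$$

The quantities $e_{t,j}$ and $\eta_j$ are functions of $(U,Y)$. Lemma 5 and (5) give

$$e_{t,j}\lesssim1,\qquad\mathbb E\sum_{j\in A}\eta_j\lesssim\mathbb E\sum_th_t\lesssim sI_1 .\tag{10}$$

Let $\tau\ge64$ be a threshold to be chosen below. Let $t_j$ be the first $t$ with $\sum_{t'\le t}e_{t',j}\ge\tau$, or $\infty$ if there is none. Put $\kappa=9^{-m}/1024$.

**Lemma 6.** *Fix $(U,Y)$ and $j\in A$ with $t_j<\infty$ and $\eta_j\le\kappa\tau$. Then $j$ is listed by time $t_j$ with probability at least $9^{-m}/16$ over $\xi'$.*

*Proof.* Consider the vector $B=(B_{t,j}(\xi'))_{t\le t_j}$ with its Euclidean norm. We have $\mathbb E\|B^{\le m}\|^2\ge\tau/2$.

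Bonami's inequality states that $\mathbb Eg^4\le9^m(\mathbb Eg^2)^2$ for $g$ of degree at most $m$ [O'D14, Chapter 9]. With Minkowski's inequality it gives $\mathbb E\|B^{\le m}\|^4\le9^m(\mathbb E\|B^{\le m}\|^2)^2$. Since $B$ does not depend on $\xi'_j$, the Paley–Zygmund inequality yields

$$\mathbb P\big(\xi'_j=0,\ \|B^{\le m}\|\ge\sqrt\tau/2\big)\ge9^{-m}/8 .$$

Let $B^\circ$ be the vector with entries $B_{t,j}(\xi')\mathbb 1(\xi'_j=0,R_t(\xi')>2)$. By Markov's inequality, both $\|B^{>m}\|$ and $\|B^\circ\|$ are at most $\sqrt\tau/8$, except with probability $64\kappa=9^{-m}/16$.

When all these events hold, the entries of $B$ with $R_t(\xi')\le2$ have norm at least $\sqrt\tau/4$. Hence $\sum_{t\le t_j}(B_{t,j}/R_t)^2\ge\tau/64\ge1$ at $\xi'$, which is the listing condition. ∎

Define

$$T_0=\{j\in A:\ t_j<\infty,\ j\text{ is not listed by time }t_j\},$$
$$T_t=T_0\cup\{j\in A:\ j\text{ is listed before time }t\}.$$

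These sets depend on $(U,Y,\xi')$ but not on $\xi$. An active $j$ belongs to $T_t$ for every $t>t_j$, so (10) gives

$$\sum_t\sum_{j\in A\setminus T_t}e_{t,j}\lesssim s\tau .\tag{11}$$

For an integer $\Lambda\ge1$, call block $b$ *short* if $j=U_b$ satisfies $\xi_j=\xi'_j=0$, $j\notin T_0$ and $\widehat U_b=j$, and the final list of the block has at most $\Lambda$ entries.

Given $(U,Y)$ with $\eta_j\le\kappa\tau$, the event $\{\xi_j=\xi'_j=0,\ j\notin T_0\}$ has probability at least $c_0=9^{-m}/32$. This is Lemma 6 when $t_j<\infty$, and the probability is $1/4$ otherwise. By (9) and (10), the number $S$ of short blocks satisfies

$$\mathbb ES\ge c_0\Big(\frac s2-\frac{CsI_1}{\kappa\tau}\Big)-\frac{CsI_2}{\Lambda}\ge\frac{c_0s}4,\tag{12}$$

once we choose $\tau=C'(1+I_1)$ and $\Lambda=\lceil C'(1+I_2)\rceil$ with $C'$ large.

**Step 3: the encoding.** Form a description $\omega=(\omega_b)_{b\le s}$ as follows.

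- If $b$ is not short, $\omega_b$ records $U_b$ and whether $U_b\in T_0$. Each of these $2L$ symbols has weight $1/(4L)$.
- If $b$ is short, $\omega_b$ is the rank of $U_b$ in the list of the block, or $0$ if it is never listed. Each of these $\Lambda+1$ symbols has weight $1/(2\Lambda+2)$.

The product $\Pi(\omega)$ of the weights is a probability distribution on descriptions.

Every active coordinate with $\xi_j=1$ or $\xi'_j=1$ is recorded explicitly. Thus $(\xi,\xi',\omega)$ determines both $\widetilde P_\xi$ and $\widetilde P_{\xi'}$. Together with $Y_{<t}$, it then determines the current lists and $T_t$. It also determines $F_{t,T_t}(\xi)$ for both possible values of $Y_t$, since this is an integral against $\widetilde P_\xi$ with the factors in $T_t$ replaced by $q$.

Predict $Y_t$ with probability proportional to $F_{t,T_t}(\xi)+\varepsilon$. This recipe can be run from any description $\omega$, and it defines a probability distribution $\widehat Q_\omega$ on transcripts.

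For fixed $\xi,\xi'$, the pair $(\omega,Y)$ determines $U$, because a short block of rank $0$ has $U_b=\widehat U_b$. The map $(U,Y)\mapsto(\omega,Y)$ is therefore injective, and Gibbs' inequality gives

$$0\le\mathbb E\log\frac{L^{-s}Q_U(Y)}{\Pi(\omega)\widehat Q_\omega(Y)}\le s\log4-\mathbb ES\cdot\log\frac{L}{\Lambda+1}+\mathbb E\log\frac{Q_U(Y)}{\widehat Q_\omega(Y)}.\tag{13}$$

Write $F^-_{t,T}$ for the quantity $F_T$ associated with $W_t^-$. Then

$$\begin{aligned}\mathbb E\log\frac{Q_U(Y)}{\widehat Q_\omega(Y)}&\overset{\text{(a)}}=\mathbb E\sum_t\left[\log\frac{f_t}{F_{t,T_t}(\xi)+\varepsilon}+\log\frac{F^-_{t,T_t}(\xi)+2\varepsilon}{f_t^-}\right]\\&\overset{\text{(b)}}\le\mathbb E\sum_t\left[-\log R_{t,T_t}(\xi)+\frac{2\varepsilon}{f_t}\right]\overset{\text{(c)}}\lesssim s(1+I_1).\end{aligned}$$

Here (a) is (4). In (b) we fix $(U,Y,\xi')$, and hence $T_t$, apply Jensen's inequality over $\xi$, and use $f_t\le f_t^-$. Step (c) uses Lemma 5(3) under the same conditioning, followed by (5) and (11). Only $\xi$ is averaged in these conditional steps, so the dependence of $T_0$ on the whole transcript causes no difficulty.

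By (12) and (13), either $L\le\Lambda+1$ or $\log(L/(\Lambda+1))\lesssim1+I_1$. Both cases imply (2). ∎

### 4.2. Proof of the lower bound in Theorem 3

We first verify Assumption 1 for $p=p_\alpha$ and $q=p_\alpha(\cdot-\delta)$, where $0<\delta\le1$. If $1-|x|\ge2\delta$, then

$$|r(x)|\le|\log(q(x)/p(x))|\lesssim\frac\delta{1-|x|}.$$

Also $\nu(1-|x|\le w)\lesssim w^\alpha$ for $w\ge\delta$. Hence

$$\nu(|r|>t)\lesssim(\delta/t)^\alpha,\qquad0<t<1.\tag{14}$$

Since $|r|\le1$, Assumption 1 holds with $\beta=\alpha\vee2$ and $\varepsilon=C\delta^\alpha$. For $\alpha<2$ this follows by integrating (14).

Take $L=\lfloor d/s\rfloor$ and $\theta=\delta\mathbb 1_A$. Any remaining coordinates are pure noise and can be treated as private randomness. Given $\widehat\theta$, let $\widehat U_b$ be the position of its largest entry in block $b$. A wrong block contributes at least $\delta^2/2$ to the loss. So $\mathfrak M\ge s\delta^2/4$ whenever (2) fails.

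Put $\rho=(d/d_*)^{\beta/2}\le(d/s)^{\beta/2}$, and choose $\delta$ so that $I_1=c\log(1+\rho)$. For small $c$, the condition on $n$ ensures $\delta\le1$. A direct calculation gives $I_2=(d/s)(I_1/\rho)^{2/\beta}$. If $Cc\le1/\beta$, then (2) would imply

$$1\lesssim\left[\frac sd+\Big(\frac{c\log(1+\rho)}\rho\Big)^{2/\beta}\right](1+\rho)^{1/\beta}\lesssim\sqrt{s/d}+c^{2/\beta}.$$

This is false when $c$ is small and $d/s\ge L_0$, for a large constant $L_0$. The lower bound in (3) follows in that case.

If $d/s<L_0\le d$, apply the same argument with sparsity $\lfloor d/L_0\rfloor$, which is at most $s$ and of the same order. If $d<L_0$, then $s$ and $k$ are bounded and the right side of (3) is of order $n^{-\beta/\alpha}$. This bound follows from the two-point method without any communication constraint, because $H^2(p,q)\lesssim\int r^2d\nu\lesssim\delta^{2\alpha/\beta}$. ∎

## 5. A Matching Sequential Protocol

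An observation outside $[-1,1]$ certifies that its coordinate has a nonzero mean. The protocol uses such observations for binary search. It then screens the remaining candidates by successive elimination, in the spirit of [HCN11, ACST20].

For $0<\delta\le1$ define

$$K=2^k\wedge\delta^{-\alpha},\qquad\lambda=\lambda_\delta=(K\delta^\alpha)^{1/\beta}\le1,\qquad N(\delta)=\frac s{\lambda^\beta}\log\Big(1+\frac ds\lambda^{\beta-2}\Big).$$

### 5.1. Testing signs at one scale

**Lemma 7.** *Let $2\le2^k\le2s$ and $0<\delta\le1$, and suppose the nodes hold independent copies of $X=\Delta+Z$. There is a sequential protocol with $O(N(\delta))$ nodes and output $\sigma\in\{-1,0,1\}^d$ such that, whenever*

$$\|\Delta\|_0\le2s,\qquad\sum_j|\Delta_j|^\alpha\le2s\delta^\alpha,\tag{15}$$

*the following hold:*

1. *$\mathbb P(\sigma_j\ne\operatorname{sign}\Delta_j)\le1/10$ if $|\Delta_j|\ge\delta/3$;*
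2. *for the coordinates with $\Delta_j=0$, the probabilities $\mathbb P(\sigma_j\ne0)$ are at most $1/10$ each and sum to at most $s$.*

*Proof.* Call $j$ *significant* if $|\Delta_j|\ge\delta/3$.

**Scans.** A *pool* is a set of coordinates. Given an offset $w\ge0$, a pool *fires* at a node if it contains some $j$ with $|X_j|>1-w$. Note that

$$\mathbb P(|X_j|>1-w)\lesssim w^\alpha+|\Delta_j|^\alpha .$$

Take $M\ge s$ disjoint pools and a parameter $\eta<1/2$. Divide the pools uniformly at random into groups of size $1\vee\lfloor\eta K\rfloor\le2^k-1$, adding empty pools wherever needed. In a *scan*, each group is assigned a fresh node. The node names the firing pool if exactly one pool of its group fires, and sends $0$ otherwise. A scan uses $O(M/(\eta K))$ nodes.

A pool is *jammed* if the firing probabilities of the other pools in its group sum to more than $1/2$. We will use either $w=0$, or singleton pools with $w^\alpha\le1/K$. In both cases (15) shows that the firing probabilities of all pools sum to $O(M/K)$. Two given pools share a group with probability at most $\eta K/M$. By Markov's inequality, a given pool is jammed with probability $O(\eta)$.

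**Phase 1: binary search.** Let $\eta$ be a small constant and $\Gamma=\lambda^{2-\beta}\ge1$. If $d\le s\Gamma$, declare every coordinate a candidate and go to Phase 2.

Otherwise, partition $[d]$ uniformly at random into $\lceil s/\eta\rceil$ buckets of nearly equal size. Group the buckets once as above, with $w=0$. Each bucket keeps a current set, initially the whole bucket. One step consists of two scans, on the first halves and then on the second halves of the current sets. A half that is named becomes the current set, with the first half preferred if both are named.

With probability $1-O(\eta)$, a given significant $j$ is the only nonzero coordinate in its bucket, and that bucket is not jammed. In this case only the half containing $j$ can fire, and it is named with probability $\gtrsim\delta^\alpha$ in each step.

Run $C_\eta\delta^{-\alpha}\log(1+d/(s\Gamma))$ steps. The candidates are the members of the current sets of size at most $\lceil\Gamma\rceil$. Only $\lceil\log_2(d/(s\Gamma))\rceil$ halvings are needed to reach this size. By Markov's inequality, $j$ is a candidate with probability $1-O(\eta)$. The phase uses $O_\eta(N(\delta))$ nodes.

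In either case the number of candidates is at most a deterministic $M_0$ with $s\le M_0=O_\eta(d\wedge s\Gamma)$.

**Phase 2: elimination.** Set $w=K^{-1/\alpha}/2$ if $\alpha>2$, and $w=\delta/2$ otherwise. Then

$$\delta/2\le w\le1/2,\qquad w^\alpha\le1/K,\qquad w^{2-\alpha}\delta^{-2}\asymp K\lambda^{-2}.$$

There are $i^*=4+\lceil\log_2(M_0/s)\rceil$ rounds. In round $i$, the surviving candidates form singleton pools and are regrouped with parameter $\eta/i^2$. Perform $J_i=\lceil C_0i^2w^{2-\alpha}\delta^{-2}\rceil$ pairs of scans, where $C_0$ is a large constant. In the first scan of a pair, a node names $j$ only if in addition $X_j>0$. In the second, it does so only if $X_j<0$. Let $D_j$ be the first count for $j$ minus the second, divided by $J_i$.

The function

$$\psi(t)=\mathbb P(t+Z_1>1-w)-\mathbb P(t+Z_1<w-1)$$

is odd and nondecreasing, and $\psi_0=\psi(\delta/3)\asymp\delta w^{\alpha-1}$. Let $c_j$ be the probability that no other pool in the group of $j$ fires. Conditionally on the past and on the grouping,

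$$\mathbb ED_j=c_j\psi(\Delta_j),\qquad J_i\,\mathrm{Var}(D_j)\le\mathbb P(|X_j|>1-w)\le|\psi(\Delta_j)|+Cw^\alpha .$$

Here $c_j\ge1/2$ unless $j$ is jammed.

Let $j$ survive the round if $|D_j|\ge\psi_0/4$. Both $J_i\psi_0^2/w^\alpha$ and $J_i\psi_0$ are $\gtrsim C_0i^2$. By Chebyshev's inequality, a coordinate with $\Delta_j=0$ survives with probability at most $1/2$. A significant coordinate survives with the correct sign of $D_j$, except with probability $O((\eta+1/C_0)/i^2)$.

Output the sign of the last $D_j$ for the final survivors, and $0$ for all other coordinates. For $\Delta_j=0$ we have $\mathbb P(\sigma_j\ne0)\le2^{-i^*}\mathbb P(j\text{ is a candidate})$, which proves the second claim.

With $\eta$ and $C_0$ fixed, the expected number of nodes in Phase 2 is at most a constant times

$$\lambda^{-2}\sum_{i\le i^*}i^4(s+M_02^{-i})\lesssim\lambda^{-2}M_0\lesssim N(\delta).$$

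Abort with $\sigma=0$ if the cost would exceed $100$ times this bound. Aborting does not affect the second claim. A significant coordinate is now in error with probability at most $O(\eta+1/C_0)+1/100$, which is below $1/10$ for suitable constants. ∎

### 5.2. Proof of the upper bound in Theorem 3

Fix a target $\delta$ with $2^k\delta^\alpha\le1$. Let $\delta_\ell=(2/3)^\ell$, and let $\ell^*$ be the first index with $\delta_{\ell^*}\le\delta$. Start from $\widehat\theta=0$.

At stage $\ell=0,\dots,\ell^*-1$, the nodes subtract $\widehat\theta$ from their samples, so that $\Delta=\theta-\widehat\theta$. Run Lemma 7 at scale $\delta_\ell$ independently $J=\lceil C(\ell^*-\ell)\rceil$ times. Let $\sigma_j$ be the value returned in more than half of the runs, or $0$ if there is none. Add $\delta_\ell\sigma/3$ to $\widehat\theta$. If this would produce more than $2s$ nonzero entries, stop instead and output the current estimate.

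**Risk.** An *error* at stage $\ell$ is either a coordinate with $|\Delta_j|\ge\delta_\ell/3$ and $\sigma_j\ne\operatorname{sign}\Delta_j$, or a coordinate with $\Delta_j=0$ and $\sigma_j\ne0$.

An event of probability $a\le1/10$ occurs in at least half of $J\ge2$ runs with probability at most $2^Ja^{J/2}\le10a(0.4)^{J/2}$. Let $\zeta$ be a small constant, and take the constant in $J$ large. If (15) holds at scale $\delta_\ell$, the expected number of errors is then at most $s\zeta^{2(\ell^*-\ell)}$. Say that the stage *fails* if it has more than $s\zeta^{\ell^*-\ell}$ errors. Under (15), this has probability at most $\zeta^{\ell^*-\ell}$.

By induction, a coordinate with no error before stage $\ell$ has $|\Delta_j|\le\delta_\ell$ at the start of that stage. If in addition $\theta_j=0$, it has never been moved. A coordinate whose first error is at stage $\ell$ satisfies $|\Delta_j|\le2\delta_\ell$ from then on, because the remaining steps add up to at most $\delta_\ell$.

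Consequently, the stages before the first failure produce errors in at most $s$ coordinates. For $a\in\{\alpha,2\}$ and small $\zeta$, these coordinates contribute at most

$$\sum_{\ell<\ell^*}s\zeta^{\ell^*-\ell}(2\delta_\ell)^a\le s\delta_{\ell^*}^a$$

to $\sum_j|\Delta_j|^a$ at all later times. So (15) holds at every stage up to and including the first failure, and the sparsity limit is not exceeded before that stage.

If no stage fails, the loss is at most $2s\delta^2$. If the first failure is at stage $\ell$, the loss is at most $s\delta^2+3s(2\delta_\ell)^2$. Therefore

$$\mathbb E\|\widehat\theta-\theta\|_2^2\lesssim s\delta^2+\sum_{\ell<\ell^*}\zeta^{\ell^*-\ell}s\delta_\ell^2\lesssim s\delta^2 .$$

**Number of nodes.** The protocol uses $O\big(\sum_{\ell<\ell^*}(\ell^*-\ell)N(\delta_\ell)\big)$ nodes. The product $\lambda^2N$ is nonincreasing in $\lambda$, so

$$N(\delta_\ell)\le(\lambda_\delta/\lambda_{\delta_\ell})^2N(\delta).$$

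For the stages with $\lambda_{\delta_\ell}<1$, this bound decays geometrically in $\ell^*-\ell$, so they cost $O(N(\delta))$ in total. There are $O(k)$ other stages. Each costs $O(\ell^*N(1))$, where $\ell^*\lesssim k+\log(1/\lambda_\delta)$. Together they cost

$$O\big((k^2+\lambda_\delta^{-2})N(1)\big)=O\big(k^2s\log(ed/s)+N(\delta)\big).$$

Finally, with $\rho=(d/d_*)^{\beta/2}$ and a large constant $C_1$, choose

$$\delta^\alpha=\frac{C_1s}{n2^k}\log(1+\rho).$$

The condition on $n$ ensures $2^k\delta^\alpha\le1$. We have

$$\frac ds\lambda_\delta^{\beta-2}=\rho^{2/\beta}\big(C_1\log(1+\rho)\big)^{1-2/\beta}\le C_1^{1-2/\beta}\rho,$$

and hence $N(\delta)\le C_1^{-2/\beta}n$. Taking first $C_1$ and then $C_\alpha$ large, the protocol uses at most $n$ nodes and attains (3). ∎

## 6. Discussions

In the dense case $s=d$, Theorem 3 gives the rate $d^2/(n2^{2k/\alpha})$ for $\alpha>2$ and $d(d/(n2^k))^{2/\alpha}$ for $\alpha<2$. Thus, in these models, one bit per node still reduces the effective sample size by a factor of $d$, although (1) fails. The failure of (1) changes the picture in the sparse problem, where rare observations can rule out many coordinates at once.

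Theorem 3 leaves out three regimes. At $\alpha=2$ the protocol of Section 5 still attains the right side of (3), but (14) gives only $\varepsilon\lesssim\delta^2\log(e/\delta)$. Our bounds then differ by a factor $O(\log n)$. For $2^k>2s$, and for $n$ below $C_\alpha k^2s\log(ed/s)$, Theorem 1 remains valid but we do not claim a matching protocol.
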